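# H-soft: Matching Bounds on the Price of Byzantine Robustness in q-Fair Learning with Smooth, Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The H-nobs framework of Zhou, Xu, Wang and Tian combines a fair objective with norm-based screening, and raises the question of how much fairness must be given up for Byzantine robustness. We answer this question for the $q$-FFL objective when the honest losses are nonnegative, smooth and strongly convex with condition number $\kappa$, but otherwise arbitrarily heterogeneous. Let $\alpha<\frac12$ be the Byzantine fraction and let $\chi=\kappa^{q+1}\alpha/(1-2\alpha)$. We prove that the best worst-case approximation ratio of any algorithm is
$$\big(1+\Theta(\chi^{1/(2q+1)})\big)^{2q+1},$$
with absolute constants, for every $q\ge0$ and in every dimension. We also find the exact leading constant as $\chi^{1/(2q+1)}\to0$. For $q=1$, the optimal ratio is $1+(3+o(1))(3\alpha\kappa^2)^{1/3}$ as $\alpha\kappa^2\to0$. The upper bounds come from a first-order method, H-soft, which replaces screening by fractional weights computed from the gradient norms. In contrast, the ratio of H-nobs on this class is unbounded as soon as $\chi\ge1$. For $\kappa>1$, this happens at a Byzantine fraction exponentially small in $q$.

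## 1 Introduction

In distributed learning, a server trains one model on data held by many users. Egalitarian fairness asks the server to pay extra attention to users whom the model serves badly. Byzantine robustness asks it to limit the influence of any small group. These goals conflict, because a badly served minority and a group of attackers can send the same messages.

Zhou et al. [1] pursue both goals with H-nobs, which applies norm-based screening (NBS) to the gradients of a fair objective such as $q$-FFL [2]. They prove convergence under a uniform bound on the heterogeneity of these gradients, and they study the resulting loss of fairness experimentally. We examine how far their results can be improved through three questions.

The first question is "*How much fairness must every robust algorithm lose?*" For the average loss, the known error floors are linear in a small Byzantine fraction $\alpha$ [7, 8]. They do not say how the loss depends on the fairness parameter $q$.

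The second question is "*Can this limit be reached without a heterogeneity bound?*" The bound assumed in [1] is restrictive for $q$-FFL. For every $q>0$ it already fails for the two losses $(\theta-1)^2$ and $(\theta+1)^2$, whose fair gradients drift arbitrarily far apart.

The third question is "*Does H-nobs reach the limit?*" The threshold of NBS is set by the honest gradient norms. Since $q$-FFL magnifies the differences between those norms, it can also give the attackers more room.

**Our contributions.** We measure the loss of fairness by the worst-case ratio between the achieved and the optimal $q$-FFL objective of the honest users. Our results concern nonnegative smooth losses, and they assume strong convexity unless stated otherwise.

- We prove a lower bound for all algorithms (Theorem 3). For fixed $q$ and $\kappa$, the unavoidable excess has order $\alpha^{1/(2q+1)}$ as $\alpha\to0$.
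- We construct a soft version of NBS whose error bound has the best possible constant among all aggregation rules (Lemma 1).
- We show that the resulting algorithm matches the lower bound, in the sense displayed in the abstract, for all $\alpha<\frac12$. When the price is small, the leading constants also agree (Theorem 2 and Corollary 1). For merely convex losses, we obtain a guarantee whose additive term has the optimal order (Theorem 1).
- We determine the exact Byzantine fraction at which the ratio of H-nobs becomes unbounded (Theorem 4).

## 2 Related work

### 2.1 Fairness in federated learning

The $q$-FFL objective [2] interpolates between the average loss at $q=0$ and the worst user's loss [3] as $q\to\infty$. Its tension with robustness was pointed out in [4], which responds by personalizing the models. H-nobs [1] keeps a single model, as we do. More recently, [5] screens $q$-fair updates with the help of a trusted reference, and [6] studies who bears the cost of robustness when there are few participants. We are not aware of earlier matching bounds on the approximation ratio as a function of $q$.

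### 2.2 Byzantine-robust techniques

The closest lower bounds are those of Karimireddy et al. [7] and Allouah et al. [8]; see [9] for recent matching algorithms. They treat a globally smooth objective under a gradient dissimilarity condition. With strongly convex losses and $q>0$, the $q$-FFL objective grows like $\|\theta\|^{2q+2}$ and is not globally smooth. We reuse their device of two indistinguishable executions, with different hard instances.

NBS is analyzed in [10] and, under the name comparative gradient elimination, in [11]. Adaptive clipping [12] also rescales gradients according to their norms. The order of the error in our Lemma 1 is the familiar one for robust mean estimation under a moment bound (see, e.g., [13]). Our contribution there is the exact constant for every moment exponent.

We borrow three other ingredients. The constant $c_q$ below is that of Frank and Seiringer [14], who met it in the study of Hardy inequalities. Normalized steps with inverse-norm averaging follow Levy [15]. Our initialization is a variant of Krum [16].

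## 3 Proposed framework

### 3.1 Basic setting

**Byzantine attack.** There are $m$ users, of whom $b=\alpha m$ are Byzantine, with $1\le b<m/2$. We write $\mathcal B$ for the Byzantine set, $\mathcal M$ for the honest set, and $n=m-b$. Byzantine users may collude and send anything.

**Fair objective.** Honest user $i$ has a loss $F_i:\mathbb R^d\to[0,\infty)$. Fix a real $q\ge0$, and put $p=q+1$ and $r=2q+2$. Define
$$H_i=\frac{F_i^{\,p}}{p},\qquad H=\frac1n\sum_{i\in\mathcal M}H_i,\qquad N=(pH)^{1/r}.$$
Thus $H$ is the $q$-FFL objective, and $N^2$ is the power mean of order $q+1$ of the honest losses. Unlike [1], we leave the attackers' own data out of $H$, since without a heterogeneity bound nothing can be learned about them. We denote a minimizer of $H$ by $\theta^*$.

**Price of robustness.** An algorithm knows $m,b,q$ and the constants in Assumptions 1–2 below. It may be randomized and may ask the users anything, even for their entire loss functions. Let $\hat\theta_T$ be its output when it is given $T$ rounds. The algorithm *has ratio $R$* if
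$$\limsup_{T\to\infty}\ \mathbb E\,H(\hat\theta_T)\le R\cdot H(\theta^*)$$
for every honest set, all honest losses satisfying Assumptions 1–2, and every attack. The price of robustness $R^*$ is the infimum of the achievable ratios.

### 3.2 Proposed algorithm

**Soft screening.** NBS deletes the $\beta m$ longest gradients, where $\beta\ge\alpha$, and averages the rest. H-nobs is gradient descent along this average. Algorithm 1 also computes its weights from the norms alone, but allows them to be fractional.

---
**Algorithm 1** Soft Norm-Based Screening

**Input:** vectors $g_1,\dots,g_m$, exponent $\gamma\in(0,1)$
**Output:** $G=\textbf{Soft\_Screen}_\gamma(g_1,\dots,g_m)$

1. Set $h_i=\|g_i\|^{1/\gamma}$, and $x_i(s)=\min\{h_i/s,1\}$ for $s>0$.
2. Let $k(s)$ be the largest $k\in[0,2]$ with $bk\le\sum_{j=1}^m\min\{x_j(s),k\}$.
3. Set $w_i=1$ if $g_i=0$, and otherwise
$$w_i=\frac{\gamma(1-\gamma)(2-\gamma)}{2\|g_i\|}\int_0^\infty x_i(s)\,[k(s)-x_i(s)]_+\,s^{\gamma-1}\,ds .$$
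4. Return $G=\frac1n\sum_{i=1}^m w_ig_i$.

---

The integrals are elementary. Computing $G$ takes $O(m^2+md)$ arithmetic operations and real powers (Appendix A).

**Anchor.** For strongly convex losses, each user first reports its local minimizer $\mu_i$. The score of $\mu_j$ is the sum of the $n$ smallest values among $\|\mu_i-\mu_j\|^r$, $1\le i\le m$. The *anchor* is a reported point of least score. Algorithm 2 can start from it and pull the iterates back towards it.

---
**Algorithm 2** H-soft

**Input:** initial point $\theta_0$, pull strength $\Lambda\ge0$, step length $\eta>0$, number of rounds $T$
**Output:** $\hat\theta_T$

1. For $t=0,\dots,T-1$:
   - **User $i$** sends $g_i=\nabla H_i(\theta_t)$ if honest, and any vector otherwise.
   - **Server** computes $G_t=\textbf{Soft\_Screen}_{(r-1)/r}(g_1,\dots,g_m)$ and $V_t=G_t+\Lambda\|\theta_t-\theta_0\|^{r-2}(\theta_t-\theta_0)$.
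   - If $V_t=0$, return $\theta_t$. Otherwise set $\theta_{t+1}=\theta_t-\eta V_t/\|V_t\|$.
2. Return the average of $\theta_0,\dots,\theta_{T-1}$ with weights proportional to $1/\|V_t\|$.

---

## 4 Convergence analysis

We first state the key property of soft screening. We then give the upper and lower bounds and compare them with H-nobs.

### 4.1 Preliminaries

The proof of Lemma 1 is in Appendix A.

**Lemma 1.** *Let $g_1,\dots,g_m$ be arbitrary and let $G=\textbf{Soft\_Screen}_\gamma(g_1,\dots,g_m)$. The weights lie in $[0,1]$, and every set $\mathcal M$ of $n$ users satisfies*
$$\Big\|G-\frac1n\sum_{i\in\mathcal M}g_i\Big\|\le\Big(\frac{\alpha}{1-\alpha}\Big)^{1-\gamma}\Big(\frac1n\sum_{i\in\mathcal M}\|g_i\|^{1/\gamma}\Big)^{\gamma}.\tag{1}$$
*No aggregation rule satisfies (1) with a smaller coefficient.*

Our assumptions concern each user separately.

**Assumption 1.** *Each honest $F_i$ is nonnegative, convex and $L$-smooth, and $H$ has a minimizer.*

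**Assumption 2.** *Each honest $F_i$ is $\lambda$-strongly convex. We write $\kappa=L/\lambda$.*

We use the notation
$$\ell=\sqrt{L/2},\qquad \xi=\ell\Big(\frac bn\Big)^{1/r},\qquad \Lambda_0=\frac{(8\xi)^r}{2},\qquad \epsilon_T=\frac{\|\theta_0-\theta^*\|^2}{2\eta T}+\frac\eta2 .$$
The choice $\eta=T^{-1/2}$ makes $\epsilon_T\to0$.

### 4.2 Main theorems

**Convex losses.** Without strong convexity, an additive error is unavoidable. Theorem 1, proved in Appendix B, determines its order.

**Theorem 1.** *Suppose that Assumption 1 holds. With $\Lambda=\Lambda_0$ and any $\theta_0$, Algorithm 2 satisfies*
$$N(\hat\theta_T)\le2N(\theta^*)+18\,\xi\,\|\theta_0-\theta^*\|+20\,\ell\,\epsilon_T.\tag{2}$$
*Conversely, for every algorithm and all $T$, $\theta_0$ and $D>0$, some instance satisfying Assumption 1 and some attack give $N(\theta^*)=0$, $\|\theta_0-\theta^*\|=D$ and $\mathbb E\,N(\hat\theta_T)\ge\xi D$.*

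**Strongly convex losses.** Define
$$\chi=\frac{\alpha\,\kappa^{q+1}}{1-2\alpha},\qquad c_q=\min_{0\le\tau\le1/2}\big[(1-\tau)^r-\tau^r+r\tau^{r-1}\big],\qquad u=\Big(\frac{\chi}{c_q}\Big)^{\frac1{2q+1}}.\tag{3}$$
For example, $c_0=1$ and $c_1=\frac13$. The bracket equals $1$ at $\tau=0$, and it is always at least $(1-\tau)^r+\tau^r\ge2^{1-r}$. Hence
$$\chi^{1/(2q+1)}\le u\le2\chi^{1/(2q+1)}.$$
Theorems 2 and 3 are proved in Appendices C and D.

**Theorem 2.** *Suppose that Assumptions 1–2 hold. Algorithm 2 satisfies*
$$N(\hat\theta_T)\le R^{1/r}\big(N(\theta^*)+\ell\,\epsilon_T\big)\tag{4}$$
*in each of the following cases, and therefore has ratio $R$ when $\eta=T^{-1/2}$.*

*(a) If $u\le\frac18$, take $\Lambda=0$ and any $\theta_0$. Then $R=\omega^{-(2q+1)/2}$, where $\omega=\frac12(1+\sqrt{1-8u})$.*

*(b) For any $\alpha<\frac12$, take $\Lambda=\Lambda_0$ and let $\theta_0$ be the anchor. Then $R=(2+54\chi^{1/r})^r$.*

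**Theorem 3.** *In every dimension $d\ge1$, the price of robustness under Assumptions 1–2 satisfies*
$$R^*\ge\Big(1+\max\big\{\chi^{1/(2q+1)},\ u-27u^{4/3}\big\}\Big)^{2q+1}.\tag{5}$$
*The bound holds already for quadratic losses and for attackers who follow the protocol with false data.*

Together they give our main result.

**Corollary 1.** *Under Assumptions 1–2, write $R^*=(1+\Pi)^{2q+1}$. There is an absolute constant $C$ such that, for all $1\le b<m/2$, $q\ge0$, $\kappa\ge1$ and $d\ge1$,*
$$\frac u2\le\Pi\le Cu,\qquad\text{and}\qquad|\Pi-u|\le Cu^{4/3}\quad\text{if }u\le\tfrac18 .$$

*Proof.* Theorem 3 gives the lower bounds. For $u\le\frac18$, Theorem 2(a) gives $1+\Pi\le\omega^{-1/2}=1+u+O(u^2)$. For $u>\frac18$, we have $\chi\le u^{r-1}$ and $u^{(r-1)/r}\ge\frac18$. Theorem 2(b) then gives $1+\Pi\le(70u^{(r-1)/r})^{r/(r-1)}\le70^2u$. ∎

**Hard screening.** When $\beta=\alpha$, the same parameter $\chi$ decides whether H-nobs breaks down. Theorem 4, proved in Appendix E, also covers larger $\beta$.

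**Theorem 4.** *Consider H-nobs with the $q$-FFL objective under Assumptions 1–2. Let $\alpha\le\beta<1-\alpha$ with $\beta m$ an integer, and put*
$$v=\Big(\frac{\alpha\,\kappa^{q+1}}{1-\alpha-\beta}\Big)^{\frac1{2q+1}}.$$

*(a) Fix any initial point and any learning rates. If $v\ge1$, H-nobs has no finite ratio. If $v<1$, its ratio is at least $\big(\frac{1+v}{1-v}\big)^{2q+2}$.*

*(b) If $v<1$, there is a finite $R=R(m,\alpha,\beta,\kappa,q)$ with the following property. For every instance and initial point, all sufficiently small constant learning rates give $\limsup_tH(\theta_t)\le R\,H(\theta^*)$ under every attack.*

**Observations.** To compare different values of $q$, consider the optimal ratio $P^*=(R^*)^{1/(q+1)}$ for the power mean $N^2$, which has the units of a loss. Corollary 1 gives, with absolute constants,
$$P^*=1+\Theta\big(\chi^{1/(2q+1)}\big)\quad(\chi\le1),\qquad P^*=\Theta\Big(\kappa\big(\tfrac{\alpha}{1-2\alpha}\big)^{1/(q+1)}\Big)\quad(\chi\ge1).$$
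The excess is linear in a small $\alpha$ only at $q=0$. At $q=1$ it is a cube root. Even with $\kappa=1$, a Byzantine fraction of $1\%$ then forces $R^*>1.8$ by (5).

Once $q+1\ge\ln(1/\alpha)$, (5) gives $P^*\ge\kappa/e$. As $q\to\infty$, the lower bound on $P^*$ tends to at least $(1+\sqrt\kappa)^2$, even with a single attacker.

### 4.3 Discussion

**The tightness of (1).** The aggregation bound in [1] contains the term $\max_{i\in\mathcal M}\|g_i-\nabla H\|$, which does not shrink with $\alpha$. The whole of (1) does, although the bound in [1] can be better when the honest gradients nearly coincide. The exact coefficient in (1) is needed for Corollary 1, since any constant-factor loss would change the leading constant of our upper bound.

**Soft versus hard screening.** For $\beta=\alpha$, the threshold in Theorem 4 is
$$\alpha=\frac1{2+\kappa^{q+1}},$$
whereas H-soft has a finite ratio for every $\alpha<\frac12$. At the values $\alpha=\beta=20\%$ and $q=1$ used in the experiments of [1], the threshold is reached at $\kappa=\sqrt3$. At $q=0$ it has the same order $1/\kappa$ as the sufficient conditions in [1, Theorem 3] and [11].

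H-nobs is also suboptimal far below the threshold. For $q=1$ and $\chi\to0$, its excess is at least $(8+o(1))\chi^{1/3}$, while the optimal excess is $(3^{4/3}+o(1))\chi^{1/3}\approx4.33\chi^{1/3}$. None of this contradicts the theorems of [1]. It shows what happens when their assumptions on the fair objective are replaced by standard assumptions on the individual losses.

**Limitations.** Our bounds are worst-case and use exact gradients, and Theorem 2(b) uses exact local minimizers. The constant in Theorem 2(b) is large, and we do not determine the exact price for moderate $u$. We measure fairness by the $q$-FFL objective itself, and make no claim about the variance of accuracies reported in [1].

## 5 Conclusion

For nonnegative, smooth and strongly convex losses, the cost of Byzantine robustness in $q$-fair learning is governed by $\chi=\kappa^{q+1}\alpha/(1-2\alpha)$. The optimal ratio is $(1+\Theta(\chi^{1/(2q+1)}))^{2q+1}$. Hard screening with $\beta=\alpha$ breaks down exactly at $\chi=1$. Soft screening with an anchor achieves the optimal order for every Byzantine minority, and soft screening alone achieves the optimal leading constant when the price is small.

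# Appendices

## A Proof of Lemma 1

Let $\phi(x)=1-[1-x]_+^2$ for $x\ge0$. We prove an inequality for $\phi$ at each scale $s$ and then integrate over the scales. For a set $A$ of users and numbers $z_i$, write $\Sigma_Az=\frac1b\sum_{i\in A}z_i$. The complement $\mathcal B$ of $\mathcal M$ has $b$ elements, so $\Sigma_{\mathcal B}$ is an average.

**One scale.** Fix $s$, drop it from the notation, and put $e_i=x_i[k-x_i]_+$. Since $k\le2$ and $x_i\le1$, we have $0\le e_i\le x_i(2-x_i)=\phi(x_i)$. With $Z=\Sigma_{\mathcal M}x$, we claim that
$$\Sigma_{\mathcal M}\big(\phi(x)-e\big)+\Sigma_{\mathcal B}e\le\phi(Z).\tag{6}$$

**Case 1: $k=2$.** Here $e_i=\phi(x_i)$, so the left side is at most $1$. Also $Z\ge2-\Sigma_{\mathcal B}x\ge1$, so $\phi(Z)=1$.

**Case 2: $k<2$.** Put $y_i=\min\{x_i,k\}$ and $z_i=x_i-y_i$. We have $\sum_iy_i=bk$, and at most $b$ of the $z_i$ are positive. Indeed, if either statement failed, $k$ could be increased. Moreover,
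$$e_i=y_i(k-y_i),\qquad x_i^2=y_i^2+2kz_i+z_i^2.$$
Let $Y=\Sigma_{\mathcal M}y$ and $J=\Sigma_{\mathcal B}y$, so that $Y+J=k$. By Jensen's inequality,
$$Y^2=J^2+k(Y-J)\le\Sigma_{\mathcal B}y^2+kY-kJ=\Sigma_{\mathcal M}y^2+\Sigma_{\mathcal M}e-\Sigma_{\mathcal B}e .$$
Since at most $b$ of the $z_i$ are nonzero, Cauchy–Schwarz gives $(\Sigma_{\mathcal M}z)^2\le\Sigma_{\mathcal M}z^2$. Using $Y\le k$, we obtain
$$Z^2\le Y^2+2k\,\Sigma_{\mathcal M}z+\Sigma_{\mathcal M}z^2\le\Sigma_{\mathcal M}x^2+\Sigma_{\mathcal M}e-\Sigma_{\mathcal B}e .$$
The left side of (6) equals $2Z-\Sigma_{\mathcal M}x^2-\Sigma_{\mathcal M}e+\Sigma_{\mathcal B}e$. It is therefore at most $2Z-Z^2\le\phi(Z)$, which proves (6).

**All scales.** We have $\phi(x_i(s))=\phi(h_i/s)$ and $\phi(Z)\le\phi(\Sigma_{\mathcal M}h/s)$. For $h\ge0$, direct integration gives
$$\int_0^\infty\phi(h/s)\,s^{\gamma-1}ds=\Big(\frac1\gamma+\frac2{1-\gamma}-\frac1{2-\gamma}\Big)h^\gamma=\frac{2h^\gamma}{\gamma(1-\gamma)(2-\gamma)} .$$
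Since $h_i^\gamma=\|g_i\|$, the bounds $0\le e_i\le\phi(x_i)$ imply $0\le w_i\le1$. Integrating (6) against $s^{\gamma-1}ds$ yields
$$\sum_{i\in\mathcal M}(1-w_i)\|g_i\|+\sum_{i\in\mathcal B}w_i\|g_i\|\le b^{1-\gamma}\Big(\sum_{i\in\mathcal M}h_i\Big)^\gamma .$$
By the triangle inequality, the left side is at least $\|nG-\sum_{\mathcal M}g_i\|$. Dividing by $n$ proves (1).

**Optimality.** Let $b$ users send the same unit vector and let the others send $0$. Taking $\mathcal M$ to be the users who send $0$, any bound of the form (1) forces $G=0$. Now take an $\mathcal M$ that contains all $b$ unit vectors. The error is $b/n$, which equals the right side of (1).

**Computation.** Let $s_1$ be the largest solution of $bs_1=\sum_j\min\{h_j,s_1\}$. The function $\sum_j\min\{h_j,s\}-bs$ is concave on $[0,\infty)$ and is nonnegative exactly on $[0,s_1]$. Hence $k(s)=\min\{2,\frac1b\sum_jx_j(s)\}$ for $s\le s_1$, and $k(s)=s_1/s$ for $s>s_1$. So $(0,\infty)$ splits into at most $m+3$ intervals, on each of which every integrand is a linear combination of $s^{\gamma-1}$, $s^{\gamma-2}$ and $s^{\gamma-3}$. ∎

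## B Proof of Theorem 1

A nonnegative $L$-smooth function satisfies $\|\nabla F_i\|^2\le2LF_i$. Therefore $\sqrt{F_i}$ is $\ell$-Lipschitz, and so is $N$ by Minkowski's inequality. It also follows that
$$\|\nabla H_i\|\le2\ell\,F_i^{(r-1)/2}.\tag{7}$$
Lemma 1 with $\gamma=(r-1)/r$ now gives
$$\|G_t-\nabla H(\theta_t)\|\le2\xi\,N(\theta_t)^{r-1}.\tag{8}$$

All our upper bounds for H-soft use the following averaging argument.

**Lemma 2.** *Let $\Xi\ge0$ be $K$-Lipschitz and let $C_1>0$. Suppose that a run of Algorithm 2 satisfies*
$$C_1\langle V_t,\theta_t-y\rangle\ge N(\theta_t)^r-\Xi(y)^r\qquad\text{for all }t\text{ and all }y\in\mathbb R^d.$$
*Then $N(\hat\theta_T)\le\Xi(\theta^*)+K\epsilon_T$.*

*Proof.* If some $V_t=0$, take $y=\theta^*$. Otherwise let $U_t=V_t/\|V_t\|$. Summing the identities
$$\|\theta_{t+1}-\theta^*\|^2=\|\theta_t-\theta^*\|^2-2\eta\langle U_t,\theta_t-\theta^*\rangle+\eta^2$$
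gives $\sum_t\langle U_t,\theta_t-\theta^*\rangle\le T\epsilon_T$. With $y_t=\theta^*+\epsilon_TU_t$, this reads
$$\sum_t\frac{\langle V_t,\theta_t-y_t\rangle}{\|V_t\|}\le0.$$
Hence the weighted average of the values $N(\theta_t)^r$ is at most $\max_t\Xi(y_t)^r\le(\Xi(\theta^*)+K\epsilon_T)^r$. The claim follows because $N^r=pH$ is convex. ∎

**Upper bound.** Fix $t$ and $y$, and write
$$x=N(\theta_t),\qquad z=N(y),\qquad X=\|\theta_t-\theta_0\|,\qquad Y=\|y-\theta_0\|.$$
Convexity of each $F_i$ and Hölder's inequality give
$$\langle\nabla H(\theta_t),\theta_t-y\rangle\ge\frac1n\sum_{i\in\mathcal M}F_i(\theta_t)^q\big(F_i(\theta_t)-F_i(y)\big)\ge x^r-x^{r-2}z^2 .$$
Together with (8), this implies
$$\langle V_t,\theta_t-y\rangle\ge x^r-x^{r-2}z^2-2\xi x^{r-1}(X+Y)+\Lambda_0X^{r-1}(X-Y).\tag{9}$$
For $A,B\ge0$, $0<j\le r$ and $k>0$, we have $A^{r-j}B^j\le(A^r+k^{r/j}B^r)/k$. To see this, consider separately $kB^j\le A^j$ and $kB^j>A^j$. In particular,
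$$x^{r-2}z^2\le\frac{x^r+(2z)^r}4,\qquad 2\xi x^{r-1}W\le\frac{x^r+(8\xi W)^r}4,\qquad X^{r-1}Y\le\frac{X^r+(2Y)^r}2,$$
where $W$ is $X$ or $Y$. Substitute these into (9). Since $2\Lambda_0=(8\xi)^r$, the terms in $X^r$ cancel and we get
$$4\langle V_t,\theta_t-y\rangle\ge x^r-(2z)^r-(8^r+16^r)(\xi Y)^r\ge x^r-(2z+18\xi Y)^r .$$
The last step uses $(8^r+16^r)^{1/r}\le\sqrt{320}<18$. Lemma 2 with $\Xi(y)=2N(y)+18\xi\|y-\theta_0\|$ gives
$$N(\hat\theta_T)\le2N(\theta^*)+18\xi\|\theta_0-\theta^*\|+(2\ell+18\xi)\epsilon_T.\tag{10}$$
Since $\xi\le\ell$, this proves (2).

**Lower bound.** Let $\theta_\pm=\theta_0\pm De$ for a unit vector $e$. Give $m-2b$ users the zero loss, and give two groups of $b$ users the losses $\frac L2\|\theta-\theta_+\|^2$ and $\frac L2\|\theta-\theta_-\|^2$. Either group may be Byzantine while following the protocol, so the output has the same law in both cases. In these cases $N(\theta)=\xi\|\theta-\theta_\pm\|$, and the two functions sum to at least $2\xi D$ everywhere. One of them therefore has expectation at least $\xi D$ at the output. ∎

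## C Proof of Theorem 2

Multiplying $\theta$ and $\eta$ by $\sqrt{\lambda/2}$ maps runs of Algorithm 2 to runs and preserves (4). In this and the remaining appendices, we therefore normalize
$$\lambda=2,\qquad L=2\kappa,\qquad\ell=\sqrt\kappa,\qquad\xi^r=\kappa^pb/n\le\chi .$$
For an honest user $i$ and points $\theta,y$, write $A=\sqrt{F_i(\theta)}$, $B=\sqrt{F_i(y)}$ and $D=\|\theta-y\|$. Strong convexity and nonnegativity give $\|\theta-\mu_i\|^2\le F_i(\theta)$ and $\langle\nabla F_i(\theta),\theta-y\rangle\ge A^2-B^2+D^2$. Hence
$$D\le A+B,\qquad\langle\nabla H_i(\theta),\theta-y\rangle\ge A^{r-2}(A^2-B^2+D^2).\tag{11}$$

**Part (a).** We first show that all $A,B,D\ge0$ with $D\le A+B$ satisfy
$$\big[B^r+(p-1)A^r-pA^{r-2}B^2\big]+pA^{r-2}D^2\ge c_qD^r.\tag{12}$$
The bracket is nonnegative by Young's inequality, and it is nondecreasing in $B$ for $B\ge A$. The case $D=0$ is thus clear, and by homogeneity we may take $D=1$.

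- If $A\ge\frac12$, the left side is at least $r2^{1-r}$. This is the value at $\tau=\frac12$ of the expression minimized in (3).
- If $A<\frac12$, then $B\ge1-A\ge A$. Replacing $B$ by $1-A$ gives the lower bound $(1-A)^r-A^r+rA^{r-1}\ge c_q$.

This proves (12).

Now apply (12) to the triple $(\sqrt\omega A,\,B,\,\sqrt\omega D)$, which is admissible because $\omega\le1$. Divide by $\omega^{p-1}$ and use $\omega D^2\le D^2$. Combining the result with (11) gives
$$p\langle\nabla H_i(\theta),\theta-y\rangle\ge\big(p-(p-1)\omega\big)A^r-\omega^{1-p}B^r+c_q\omega D^r .$$
Take $\theta=\theta_t$, average over $\mathcal M$ and use (8). With $x=N(\theta_t)$ and $z=N(y)$,
$$p\langle G_t,\theta_t-y\rangle\ge\big(p-(p-1)\omega\big)x^r-\omega^{1-p}z^r+c_q\omega D^r-r\xi x^{r-1}D.\tag{13}$$
Young's inequality and the identity $\omega(1-\omega)=2u$ give
$$r\xi x^{r-1}D-c_q\omega D^r\le(r-1)\Big(\frac{\xi^r}{c_q\omega}\Big)^{\frac1{r-1}}x^r\le(r-1)\frac u\omega\,x^r=\Big(p-\frac12\Big)(1-\omega)x^r .$$
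After substitution into (13), the coefficient of $x^r$ is $\frac{1+\omega}2\ge\sqrt\omega$. Since $V_t=G_t$, we obtain
$$\frac p{\sqrt\omega}\langle V_t,\theta_t-y\rangle\ge x^r-\omega^{1/2-p}z^r=x^r-Rz^r .$$
Lemma 2 with $\Xi=R^{1/r}N$ proves (4).

**Part (b).** We have $\sum_{i\in\mathcal M}\|\mu_i-\theta^*\|^r\le nN(\theta^*)^r$. Let $\mu_j$ be the honest minimizer closest to $\theta^*$. Then $\|\mu_i-\mu_j\|\le2\|\mu_i-\theta^*\|$ for all honest $i$. So the score of $\mu_j$, and hence that of the anchor, is at most $2^rnN(\theta^*)^r$.

At least $m-2b$ of the $n$ points counted in the anchor's score are honest. Minkowski's inequality on these points gives
$$(m-2b)^{1/r}\|\theta_0-\theta^*\|\le2n^{1/r}N(\theta^*)+n^{1/r}N(\theta^*).$$
Thus $\xi\|\theta_0-\theta^*\|\le3\chi^{1/r}N(\theta^*)$ under every attack. In particular, $\epsilon_T\to0$ uniformly over attacks when $\eta=T^{-1/2}$. Finally, $\ell\ge1$ gives $2\ell+18\xi\le(2+54\chi^{1/r})\ell$, so (10) implies (4). ∎

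## D Proof of Theorem 3

**Two executions.** Split the users into a core of size $m-2b$ and two groups $\mathcal P,\mathcal Q$ of size $b$, and assign a loss to every user. In execution 1 the group $\mathcal Q$ is Byzantine, and in execution 2 the group $\mathcal P$ is Byzantine. The attackers follow the protocol with their assigned losses, so the output has the same law in both executions.

Each loss will be $1$ or $\kappa$ times the squared distance to a point on the first coordinate axis. Projection onto that axis increases no loss, so we work on the real line. Let $S_j$ be a positive multiple of the objective in execution $j$.

Suppose that an algorithm has ratio $R=(1+\pi)^{r-1}$, where necessarily $\pi\ge0$. By Jensen's inequality and coercivity, the means $\mathbb E\hat\theta_T$ are bounded for large $T$. Any limit point $\theta$ of these means satisfies
$$S_1(\theta)\le R\min S_1,\qquad S_2(\theta)\le R\min S_2.\tag{14}$$
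We will twice use the identity
$$\frac{w^{r-1}(1+1/w)^r}{1+w^{r-1}(1/w)^r}=(1+w)^{r-1}\qquad(w>0).\tag{15}$$

**The bound $\pi\ge\chi^{1/(r-1)}$.** Let $w=\chi^{1/(r-1)}$ and $a=1+1/w$. Give the core and $\mathcal P$ the loss $\theta^2$, and give $\mathcal Q$ the loss $\kappa(\theta-a)^2$. Since $\min S_1=0$, (14) forces $\theta=0$. We may take $S_2(\theta)=|\theta|^r+\chi|a-\theta|^r$. Then $R\ge S_2(0)/S_2(1)=(1+w)^{r-1}$ by (15).

**The bound $\pi\ge u-27u^{4/3}$.** We may assume $\pi\le u\le\frac1{64}$, since the claim is trivial otherwise. We use a core with two clusters. The large cluster makes (12) tight, and a small distant cluster holds the minimizer at $0$.

*Step 1: the large cluster.* Let $\psi(\tau)$ be the expression minimized in (3). For $0<\tau\le\frac16$,
$$\psi'(\tau)/r=(r-1)\tau^{r-2}-(1-\tau)^{r-1}-\tau^{r-1}\le(e\tau)^{r-2}-2^{2-r}\le0.$$
So we can fix $\tau\in[\frac16,\frac12]$ with $\psi(\tau)=c_q$. Note that $r\tau^{r-1}\le c_q$.

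*Step 2: the small cluster.* Put $\zeta=u^{1/3}\le\frac14$, $s=\zeta^{r-1}$ and $k=\lceil ns\rceil$. Since $b/n\le\chi\le u^{r-1}\le s\le\frac14$, we have
$$1\le b\le ns\le k\le2ns\le n/2\le n-b .$$
Define $A=\tau\big(\frac{n-k}k\big)^{1/(r-1)}$. As $\frac1{4s}\le\frac{n-k}k\le\frac1s$, it satisfies
$$\frac1{24\zeta}\le A\le\frac1{2\zeta}.\tag{16}$$
Give $k$ core users the loss $(\theta+A)^2$. Give the rest of the core and $\mathcal P$ the loss $(\theta-\tau)^2$. Give $\mathcal Q$ the loss $\kappa(\theta-a)^2$, with $a>1$ specified below. Dividing the sums of $F_i^{\,p}$ by $n-k$, we may take
$$S_1(\theta)=\tau^{r-1}\big(\tau|1-\theta/\tau|^r+A|1+\theta/A|^r\big),$$
$$S_2(\theta)=S_1(\theta)-\frac b{n-k}|\theta-\tau|^r+\chi'|a-\theta|^r,\qquad\chi'=\frac{\kappa^pb}{n-k}\ge\chi .$$

*Step 3: execution 1 keeps the output near $0$.* Let $W$ equal $-1/\tau$ with probability $\frac\tau{A+\tau}$, and $1/A$ otherwise. Then $\mathbb EW=0$ and $\mathbb EW^2=1/(A\tau)$. For every real $\theta$,
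$$\frac{S_1(\theta)}{S_1(0)}=\mathbb E|1+\theta W|^r\ge\Big(1+\frac{\theta^2}{A\tau}\Big)^{r/2}.$$
Thus $0$ is the unique minimizer of $S_1$. Since $R\le(1+u)^r$, the point in (14) satisfies $\theta^2\le3A\tau u\le\zeta^2$, whatever the value of $a$.

*Step 4: execution 2 penalizes this output.* Define
$$K=S_1(1)-\frac{S_1(0)}R>0,\qquad w=\Big(\frac{\chi'(1-\zeta)^r}{K}\Big)^{\frac1{r-1}},\qquad a=1+\frac{1-\zeta}w .$$
These quantities do not depend on the output.

The function $S_2$ is convex, and $S_2'(0)=\frac{rb}{n-k}(\tau^{r-1}-\kappa^pa^{r-1})<0$. So if $\theta<0$, we may replace it by $0$ in (14). We can therefore assume $0\le\theta\le\zeta$, which gives $|\theta-\tau|\le1-\tau$. Using this, $R\ge1$ and $S_1(\theta)\ge S_1(0)$, the inequality $S_2(\theta)\le RS_2(1)$ implies
$$\chi'(a-\zeta)^r\le R\big(K+\chi'(a-1)^r\big).$$
Dividing by $K$ and applying (15), we get $\pi\ge w$.

*Step 5: estimating $K$.* By the mean value theorem and $\tau\le\frac12$,
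$$S_1(1)-S_1(0)\le(1-\tau)^r-\tau^r+r\tau^{r-1}(1+1/A)^{r-1}\le c_q(1+1/A)^{r-1}.$$
Also $1-1/R\le\ln R\le(r-1)u$, so
$$S_1(0)(1-1/R)\le\tau^{r-1}(A+\tau)(r-1)u\le c_q(A+1)u .$$
Adding these bounds gives $K\le c_q(1+1/A)^{r-1}\big(1+(A+1)u\big)$. Since $r\ge2$ and $\chi'\ge\chi$, we conclude from (16) that
$$\pi\ge w\ge\frac{u\,(1-\zeta)^2}{(1+1/A)\big(1+(A+1)u\big)}\ge u\Big(1-2\zeta-24\zeta-\frac{\zeta^2}2-\zeta^3\Big)\ge u(1-27\zeta).\qquad∎$$

## E Proof of Theorem 4

Put $k=\beta m$ and $n_0=m-b-k\ge1$, so that $v^{r-1}=\kappa^pb/n_0$.

**Part (a).** We again use isotropic quadratics centered on one line. Give $n_0$ honest users the loss $\theta^2$, and give the other $k$ honest users the loss $\kappa(\theta-1)^2$. Choose $s>0$ with $\frac s{1+s}<v$, and translate the instance so that the initial point has coordinate $-s$.

At that point the two honest groups send $-2s^{r-1}$ and $-2\kappa^p(1+s)^{r-1}$. Let every attacker send $2n_0s^{r-1}/b$. By the choice of $s$, the $k$ messages of the second honest group are strictly the longest, so NBS deletes exactly those. The remaining messages sum to zero. The model therefore never moves, whatever the learning rates.

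Let $w^{r-1}=\kappa^pk/n_0$. The objective is proportional to $|\theta|^r+w^{r-1}|1-\theta|^r$. Its minimum, attained at $\frac w{1+w}$, is $\big(\frac w{1+w}\big)^{r-1}$. By Hölder's inequality,
$$\frac{H(-s)}{H(\theta^*)}=(1+w)^{r-1}\big((1+s)^r+w^{1-r}s^r\big)\ge(1+2s)^r .$$
If $v\ge1$, let $s\to\infty$. If $v<1$, let $s\uparrow\frac v{1-v}$, so that $1+2s\to\frac{1+v}{1-v}$.

**Part (b).** Let $z=\max_{i\in\mathcal M}\sqrt{F_i(\theta^*)}$, so that $z\le n^{1/r}N(\theta^*)$. Consider a point $\theta$ at distance $D$ from $\theta^*$. Every honest user satisfies $D-z\le\sqrt{F_i(\theta)}\le\sqrt\kappa(D+z)$. By (7) and (11),
$$\|\nabla H_i(\theta)\|\le2\kappa^p(D+z)^{r-1},\qquad\langle\nabla H_i(\theta),\theta-\theta^*\rangle\ge2D(D-z)^{r-1}\quad\text{if }D\ge z .$$
NBS retains at least $n_0$ honest messages and at most $b$ Byzantine ones. Since $k\ge b$, no retained message is longer than the longest honest one. Its output $G$ thus satisfies $\|G\|\le2\kappa^p(D+z)^{r-1}$ and, for $D\ge z$,
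$$\langle G,\theta-\theta^*\rangle\ge\frac{2n_0D}{m-k}\Big[(D-z)^{r-1}-v^{r-1}(D+z)^{r-1}\Big].$$
Put $D_*=2z\frac{1+v}{1-v}$. For $D\ge D_*$, these bounds give $\langle G,\theta-\theta^*\rangle\ge C_2D^r$ and $\|G\|^2\le C_3D^{2r-2}$, with positive constants depending only on $m,\alpha,\beta,\kappa,q$.

Let $D_t=\|\theta_t-\theta^*\|$ and $\bar D=\max\{D_0,2D_*\}$. For every sufficiently small learning rate $\eta$, the following hold:

- If $D_*\le D_t\le\bar D$, then $D_{t+1}^2\le D_t^2-\eta C_2D_t^r$.
- If $D_t<D_*$, then $D_{t+1}\le2D_*$.

It follows that $D_t\le\bar D$ for all $t$ and that $\limsup_tD_t\le2D_*$. Since $N$ is $\sqrt\kappa$-Lipschitz,
$$\limsup_{t\to\infty}N(\theta_t)\le\Big(1+4\sqrt\kappa\,n^{1/r}\,\frac{1+v}{1-v}\Big)N(\theta^*).$$
Raising both sides to the power $r$ completes the proof. ∎
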